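# A short convergence proof for the extended proximal Auxiliary Problem Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langenberg proved convergence of the *Extended Proximal Auxiliary Problem Principle* (EPAPP) of Kaplan and Tichatschke for variational inequalities in $\mathbb R^n$ without assuming paramonotonicity. His theorem uses a strongly convex Bregman-like function, summable errors, Dunn-type and continuity conditions involving the auxiliary operators, and one of three additional hypotheses on the operators.

We give a shorter, self-contained proof. A single test of the auxiliary problem and a single application of Minty's theorem serve all three cases, each of which then takes a few lines. We require the lower bound on the regularization parameters to be strict, and the conditions on the auxiliary operators to apply at the iterates. Examples show that the theorem is false without either proviso.

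**Key words:** variational inequalities, auxiliary problem principle, Bregman-like functions, enlargements of monotone operators

**AMS Subject Classifications:** 47H05, 47J20, 65K10, 90C25

## 1 Introduction

The *Auxiliary Problem Principle* goes back to Cohen [7, 8], and Zhu and Marcotte [14] analysed it under co-coercivity assumptions. Kaplan and Tichatschke [10, 11] combined it with Bregman distances, which keep the iterates in the interior of the feasible set. Their EPAPP-method admits a multi-valued operator, enlargements of that operator, and inexact steps.

The convergence theory in [10, 11] relies on paramonotonicity. Langenberg [12, Theorem 2] replaced this property by any one of three other hypotheses, and his theorem is the subject of this note. The later result of Bùi and Combettes [1] on Bregman forward-backward splitting does not contain it, since it concerns monotone operators and solutions inside the zone of the Bregman function.

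The proof in [12] imports a Lyapunov analysis from [10], a lemma on subdifferentials from [11], and the Brøndsted–Rockafellar property of enlargements [4]. It then returns to the auxiliary problems and estimates them anew, case by case. We use none of these results, and we shorten the argument in two ways.

- We keep all non-negative terms in the Lyapunov estimate. They tend to zero and already contain the required information about cluster points, so the auxiliary problem is used only once.
- We remove the enlargement before distinguishing cases. One identity replaces the inexact iterates by exact points of the graph that still lie in the interior of the feasible set.

The Lyapunov function is that of [10], and retaining its non-negative terms is a familiar device (see e.g. [1, Proposition 2.5]). The identity is the one behind the transportation formula for enlargements [3], and Minty's theorem is a customary route to Brøndsted–Rockafellar estimates. Our contribution is to combine these ideas so that the separate estimates become unnecessary.

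Section 2 fixes the problem and the distance function. Section 3 contains the method, the proof, and the examples concerning the two provisos. Section 4 compares the result with [12].

## 2 The problem & the Bregman-like function

Let $K\subset\mathbb R^n$ be closed and convex with non-empty interior, and let $\mathcal F:K\to\mathbb R^n$ and $\mathcal Q:\mathbb R^n\to2^{\mathbb R^n}$. We seek $x^*\in K$ and $q^*\in\mathcal Q(x^*)$ with

$$\langle\mathcal F(x^*)+q^*,\,x-x^*\rangle\ge0\qquad\forall\,x\in K.\tag{1}$$

The set of all such $x^*$ is denoted by $SOL$.

**Assumption A**

(A.1) $SOL\ne\emptyset$.

(A.2) $\mathcal F$ is continuous and $\mathcal Q$ is maximal monotone.

For $\varepsilon\ge0$ the enlargement of $\mathcal Q$ [2] is

$$\mathcal Q_\varepsilon(y):=\{u:\ \langle v-u,\,z-y\rangle\ge-\varepsilon\ \text{ for all } z\in\mathbb R^n,\ v\in\mathcal Q(z)\}.$$

If $\mathcal Q=\partial f$, it contains the $\varepsilon$-subdifferential of $f$.

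We use two classical facts about a maximal monotone operator $\mathcal Q$. Its graph is closed, and for all $\lambda>0$ and $a\in\mathbb R^n$ there are $z$ and $v\in\mathcal Q(z)$ with $z+\lambda v=a$ (Minty's theorem [13]).

Let $h:K\to\mathbb R$ be differentiable on $\operatorname{int}K$, and put

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),\,x-y\rangle,\qquad x\in K,\ y\in\operatorname{int}K.$$

Of the properties of a strongly convex Bregman-like function in [12], we need only two.

**Assumption B**

(B.1) There is $\kappa>0$ with $D_h(x,y)\ge\kappa\|x-y\|^2$ for all $x\in K$, $y\in\operatorname{int}K$.

(B.2) If $y^l\in\operatorname{int}K$ and $y^l\to y$, then $D_h(y,y^l)\to0$, or $D_h(x,y^l)\to\infty$ for every $x\in K\setminus\{y\}$.

The modulus in (B.1) is normalized as in [12, Lemma 1], so that $\kappa\|\cdot\|^2$ has modulus $\kappa$.

## 3 The method and the proof of convergence

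Let monotone auxiliary operators $\mathcal L_y:K\to\mathbb R^n$, $y\in K$, be given, and write $\mathcal L_k:=\mathcal L_{x^k}$.

**Algorithm 1 (EPAPP).** Start from $x^1\in\operatorname{int}K$. Stop if $x^k\in SOL$. Otherwise choose $\chi_k>0$ and $\delta_k,\varepsilon_k\ge0$, and find $x^{k+1}\in\operatorname{int}K$ and $q^{k+1}\in\mathcal Q_{\varepsilon_k}(x^{k+1})$ such that, for all $x\in K$,

$$\begin{aligned}\big\langle\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big),\ x-x^{k+1}\big\rangle\\ \ge-\delta_k\|x-x^{k+1}\|.\end{aligned}\tag{2}$$

This covers every choice of approximations $\mathcal Q\subset\mathcal Q^k\subset\mathcal Q_{\varepsilon_k}$. Solvability of (2) is a separate question, treated in [11]. We consider an arbitrary infinite sequence $\{x^k\}$ produced by the algorithm.

**Assumption A (continuation).** There is a set $Y\subset\operatorname{int}K$, containing all but finitely many iterates, such that the following hold.

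(A.3) There is $\gamma>0$ such that each $x^*\in SOL$ has a $q^*\in\mathcal Q(x^*)$ satisfying (1) and, for all $y\in Y$,
$$\langle\mathcal F(y)-\mathcal L_y(y)+q^*+\mathcal L_y(x^*),\,y-x^*\rangle\ge\gamma\|\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x^*)+\mathcal L_y(x^*)\|^2.$$

(A.4) $\mathcal L_{y^l}(y^{l+1})-\mathcal L_{y^l}(y^l)\to0$ for every convergent sequence $\{y^l\}\subset Y$.

(A.5) $\sum_k(\delta_k+\varepsilon_k)<\infty$.

(A.6) $(4\gamma\kappa)^{-1}<\underline\chi\le\chi_k\le\overline\chi<\infty$ and $\sum_k(\chi_k-\chi_{k+1})^+<\infty$, where $t^+:=\max\{t,0\}$.

Conditions (A.3)–(A.6) correspond to (A.7)–(A.10) of [12]. The strict inequality and the set $Y$ are discussed in Remarks 1 and 2. After discarding finitely many iterates, we may assume that all $x^k$ lie in $Y$.

Fix $x^*\in SOL$, take $q^*$ from (A.3), and put $p:=\mathcal F(x^*)+q^*$. Two of the three cases involve the condition

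$$\langle\mathcal F(y)+q^*,\,y-x^*\rangle\ge\gamma\|\mathcal F(y)-\mathcal F(x^*)\|^2\qquad\forall\,y\in\operatorname{int}K\cap\operatorname{dom}\mathcal Q.\tag{3}$$

**Case 1:** Condition (3) holds, and $\mathcal Q=\partial f$ for a proper, convex, lower semicontinuous function $f$.

**Case 2:** There is $\alpha>0$ with
$$\langle\mathcal F(y)+v-p,\,y-x^*\rangle\ge\alpha\|\mathcal F(y)+v-p\|^2\qquad\forall\,y\in\operatorname{int}K,\ v\in\mathcal Q(y).\tag{4}$$

**Case 3:** Condition (3) holds, each $\mathcal L_y$ is injective, and $\mathcal L_{y^l}(z^l)\to\mathcal L_y(z)$ whenever $\operatorname{int}K\ni y^l\to y$ and $K\ni z^l\to z$.

The first two cases carry the same numbers in [12], and the third is the setting of [12, Lemma 4]. Our first lemma is independent of the cases. We abbreviate

$$d^k:=x^{k+1}-x^k,\qquad r^k:=\mathcal F(x^k)-\mathcal L_k(x^k)-\mathcal F(x^*)+\mathcal L_k(x^*)$$

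and

$$\begin{aligned}
s_k&:=\langle p,\,x^k-x^*\rangle, & b_k&:=\langle q^{k+1}-q^*,\,x^{k+1}-x^*\rangle+\varepsilon_k,\\
a_k&:=\langle p+r^k,\,x^k-x^*\rangle, & c_k&:=\langle\mathcal L_k(x^{k+1})-\mathcal L_k(x^*),\,x^{k+1}-x^*\rangle.
\end{aligned}$$

Here $s_k\ge0$ by (1), $a_k\ge\gamma\|r^k\|^2$ by (A.3), $b_k\ge0$ by the definition of the enlargement, and $c_k\ge0$ by monotonicity.

**Lemma 1.** *Under Assumptions A and B, the sequence $\{x^k\}$ is bounded, and for every $x^*\in SOL$ the sequence $D_k:=D_h(x^*,x^k)$ converges and $d^k,r^k,s_k,b_k,c_k\to0$.*

*Proof.* Put $x=x^*$ in (2), and use the decomposition

$$\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)=(p+r^k)+(q^{k+1}-q^*)+\big(\mathcal L_k(x^{k+1})-\mathcal L_k(x^*)\big).$$

The definition of $D_h$ gives the three-point identity [6]

$$\langle\nabla h(x^{k+1})-\nabla h(x^k),\,x^*-x^{k+1}\rangle=D_k-D_{k+1}-D_h(x^{k+1},x^k).$$

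With (B.1) we obtain

$$a_k+\langle r^k,d^k\rangle+\kappa\underline\chi\|d^k\|^2+b_k+c_k\le\chi_k(D_k-D_{k+1})+s_k-s_{k+1}+\varepsilon_k+\delta_k\|x^{k+1}-x^*\|.\tag{5}$$

Let $\theta:=(4\gamma\kappa\underline\chi)^{-1/2}<1$. Since $|\langle r^k,d^k\rangle|\le\theta(\gamma\|r^k\|^2+\kappa\underline\chi\|d^k\|^2)$, the left side of (5) is at least

$$\rho_k:=(1-\theta)\big(a_k+\kappa\underline\chi\|d^k\|^2\big)+b_k+c_k\ge0.$$

The quantity $\Gamma_k:=1+D_k+s_k/\chi_k\ge1$ satisfies

$$\|x^k-x^*\|\le\frac{\Gamma_k}{\sqrt\kappa},\qquad\frac{s_{k+1}}{\chi_{k+1}}-\frac{s_{k+1}}{\chi_k}\le\frac{(\chi_k-\chi_{k+1})^+}{\underline\chi}\,\Gamma_{k+1}.$$

Dividing (5) by $\chi_k$ therefore gives

$$(1-\eta_k)\Gamma_{k+1}+\rho_k/\overline\chi\le\Gamma_k,\qquad\eta_k:=\big(\varepsilon_k+\delta_k/\sqrt\kappa+(\chi_k-\chi_{k+1})^+\big)/\underline\chi.$$

As $\sum_k\eta_k<\infty$, we may assume $\eta_k<1$ for all $k$. Then $\pi_k:=\prod_{j<k}(1-\eta_j)$ has a positive limit, and

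$$\pi_{k+1}\Gamma_{k+1}+\pi_k\rho_k/\overline\chi\le\pi_k\Gamma_k.$$

Hence $\Gamma_k$ converges and $\rho_k\to0$. Thus $\{x^k\}$ is bounded and $a_k,b_k,c_k,d^k,r^k\to0$. Finally $s_k=a_k-\langle r^k,x^k-x^*\rangle\to0$, so $D_k$ converges. □

The next lemma removes the enlargement. We first move a little towards $x^*$ and then take a resolvent step.

**Lemma 2.** *Let $\mathcal Q$ be maximal monotone, $x^*\in K$, $q^*\in\mathcal Q(x^*)$, $y\in\operatorname{int}K$, $u\in\mathcal Q_\varepsilon(y)$ and $0<t<1$. Then there are $z\in\operatorname{int}K$ and $v\in\mathcal Q(z)$ with*

$$\|z-y\|\le t\,(1+\|y-x^*\|),\qquad0\le\langle v-q^*,\,z-x^*\rangle\le\beta:=\langle u-q^*,\,y-x^*\rangle+\varepsilon/t.$$

*Proof.* Put $m:=(1-t)y+tx^*\in\operatorname{int}K$ and $w:=(1-t)u+tq^*$. Expanding both sides shows that, for all $z$ and $v$,

$$(1-t)\langle v-u,z-y\rangle+t\langle v-q^*,z-x^*\rangle=\langle v-w,z-m\rangle+t(1-t)\langle u-q^*,y-x^*\rangle.$$

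For $\lambda>0$, Minty's theorem gives $z$ and $v\in\mathcal Q(z)$ with $z+\lambda v=m+\lambda w$. Since $\langle v-u,z-y\rangle\ge-\varepsilon$, the identity yields

$$\lambda^{-1}\|z-m\|^2+t\langle v-q^*,\,z-x^*\rangle\le t(1-t)\beta.$$

Both terms on the left are non-negative, which proves the second estimate. For small $\lambda$ it also follows that $z\in\operatorname{int}K$ and $\|z-m\|\le t$. As $\|m-y\|=t\|y-x^*\|$, this proves the first estimate. □

**Lemma 3.** *Under Assumptions A and B, in each of Cases 1–3, every cluster point $\bar x$ of $\{x^k\}$ lies in $SOL$.*

*Proof.* All limits are taken along a subsequence $k=k_l$ with $x^k\to\bar x$. By Lemma 1 also $x^{k+1}\to\bar x$. Applying (A.4) to the sequence $x^{k_1},x^{k_1+1},x^{k_2},x^{k_2+1},\dots$ gives $e^k:=\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)\to0$. Moreover,

$$\langle\mathcal F(x^k)-\mathcal F(x^*),\,x^{k+1}-x^*\rangle=c_k+\langle r^k-e^k,\,x^{k+1}-x^*\rangle.$$

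Hence Lemma 1 shows that

$$\langle p,\,\bar x-x^*\rangle=0,\qquad\langle\mathcal F(\bar x)-\mathcal F(x^*),\,\bar x-x^*\rangle=0.\tag{6}$$

For large $k$, apply Lemma 2 with $y=x^{k+1}$, $u=q^{k+1}$, $\varepsilon=\varepsilon_k$ and $t=\sqrt{\varepsilon_k}+1/k$. Then $\beta\le b_k+\sqrt{\varepsilon_k}$, so we obtain $z^k\in\operatorname{int}K$ and $v^k\in\mathcal Q(z^k)$ with

$$z^k\to\bar x,\qquad\langle v^k-q^*,\,z^k-x^*\rangle\to0.\tag{7}$$

By (6) and (1), $\langle p,x-\bar x\rangle=\langle p,x-x^*\rangle\ge0$ for all $x\in K$. It therefore suffices to show that $p\in\mathcal F(\bar x)+\mathcal Q(\bar x)$.

In Case 2, relations (4), (6) and (7) give

$$\alpha\|\mathcal F(z^k)+v^k-p\|^2\le\langle\mathcal F(z^k)-\mathcal F(x^*),\,z^k-x^*\rangle+\langle v^k-q^*,\,z^k-x^*\rangle\to0.$$

Thus $v^k\to p-\mathcal F(\bar x)$, and this limit lies in $\mathcal Q(\bar x)$ because the graph is closed.

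In Cases 1 and 3, put $y=z^k$ in (3). The left side tends to the sum of the two products in (6), so $\mathcal F(\bar x)=\mathcal F(x^*)$. It remains to show that $q^*\in\mathcal Q(\bar x)$.

In Case 1, the point $x^*$ minimizes $g:=f-\langle q^*,\cdot\rangle$, and the subgradient inequality gives

$$g(z^k)\le g(x^*)+\langle v^k-q^*,\,z^k-x^*\rangle.$$

By (7) and lower semicontinuity, $\bar x$ minimizes $g$ as well. This means $q^*\in\partial f(\bar x)$.

In Case 3, the relation $r^k\to0$ now reads $\mathcal L_{\bar x}(\bar x)=\mathcal L_{\bar x}(x^*)$. Injectivity gives $\bar x=x^*$. □

The reduction to $p\in\mathcal F(\bar x)+\mathcal Q(\bar x)$ and the argument with $g$ are the usual ones from the theory of paramonotone operators [5, 9]. The last step follows [12].

**Theorem 1.** *Let Assumptions A and B hold, together with the hypothesis of Case 1, 2 or 3 for some $x^*\in SOL$. Then $\{x^k\}$ converges to a solution of (1).*

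*Proof.* By Lemmas 1 and 3, some subsequence $x^{k_l}$ tends to a point $\bar x\in SOL$, and $D_h(x,x^k)$ converges for every $x\in SOL$. Apply (B.2) to this subsequence.

If $D_h(\bar x,x^{k_l})\to0$, then $\kappa\|\bar x-x^k\|^2\le D_h(\bar x,x^k)\to0$ along the whole sequence. Otherwise $D_h(x,x^{k_l})\to\infty$ for every $x\in K\setminus\{\bar x\}$, so $SOL=\{\bar x\}$. By Lemma 3 the bounded sequence $\{x^k\}$ then has $\bar x$ as its only cluster point. □

This completes the proof. The following remarks explain the two places where our hypotheses differ from those printed in [12]. Their examples use $K=\mathbb R^2$, which is admitted in [12] through the constraint $-1\le0$, together with $h=\|\cdot\|^2$, $\gamma=\kappa=1$ and $\delta_k=0$.

**Remark 1.** Condition (A.10) of [12] allows $\underline\chi=(4\gamma\kappa)^{-1}$. At this value the conclusion fails in each of the three cases. Take $\chi_k=1/4$, $\varepsilon_k=0$ and $x^1\ne0$, and let $J$ be the rotation by $\pi/2$.

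- For $\mathcal F=I$ and $\mathcal Q=\mathcal L_y=0$, Cases 1 and 2 apply, and (2) reads $x^{k+1}=-x^k$.
- For $\mathcal F=\frac12I$, $\mathcal Q=-\frac12J$ and $\mathcal L_y=\frac12J$, Case 3 applies, and (2) reads $x^{k+1}=Jx^k$.

In both examples $SOL=\{0\}$, (A.3) holds with equality, and all other hypotheses are satisfied. ⋄

**Remark 2.** In [12], conditions (A.3) and (A.4) are stated on $Y_0:=\operatorname{int}K\cap\operatorname{dom}\mathcal Q$ and then used at the iterates. Our set $Y$ makes this use explicit.

In Cases 2 and 3 it costs nothing. Letting $t\to0$ in Lemma 2 shows that each $x^k$, $k\ge2$, is a limit of points $z\in Y_0$.

- In Case 2, inequality (4) gives $\|\mathcal F(z)+v-p\|\le\|z-x^*\|/\alpha$ for $v\in\mathcal Q(z)$. Since the graph is closed, $x^k\in Y_0$.
- In Case 3, the continuity hypothesis gives (A.4) on $\operatorname{int}K$ and extends (A.3) from $Y_0$ to $Y:=\operatorname{int}K\cap\operatorname{cl}Y_0$.

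In Case 1 one can take $Y=Y_0$ if, for example, $f$ is finite on $\operatorname{int}K$ or all $\varepsilon_k$ vanish. In general, however, conditions on $Y_0$ alone do not suffice. Let $\mathcal F=0$, $\chi_k=1$, $\varepsilon_k=2^{-k}$ and

$$f(\xi,\tau)=(\sqrt\xi-1)^2+\tau^2/2\quad(\xi\ge0),\qquad f(\xi,\tau)=+\infty\quad(\xi<0).$$

Then $SOL=\{(1,0)\}$. The points $x^k:=(0,1+\frac1k)$ lie outside $Y_0$. Since $2\sqrt\xi\le2^k\xi+2^{-k}$, the vector $q^{k+1}:=(-2^k,1+\frac1{k+1})$ is an $\varepsilon_k$-subgradient of $f$ at $x^{k+1}$. The vector $w^k:=-q^{k+1}-2d^k$ satisfies $\langle w^k,d^k\rangle>0$, so

$$\mathcal L_{x^k}(x):=\frac{\langle w^k,x\rangle}{\langle w^k,d^k\rangle}\,w^k$$

is continuous and monotone. Put $\mathcal L_y:=0$ for all other $y$. Then (2) holds at every step, and (3), (A.3) and (A.4) hold trivially on $Y_0$. Nevertheless $x^k\to(0,1)\notin SOL$. ⋄

## 4 Concluding Remarks

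Theorem 1 recovers Theorem 2 of [12] in all three cases, subject only to the two provisos that Remarks 1 and 2 show to be necessary. Apart from elementary convex analysis, the proof uses only Minty's theorem and the closedness of the graph of $\mathcal Q$.

The argument also gives slightly more than [12].

- In Case 1 the full enlargement of $\partial f$ may be used in place of the $\varepsilon$-subdifferential.
- The case hypothesis is needed at one solution only.
- Once the iterates exist, neither a description of $K$ by constraints nor zone-coercivity of $h$ plays a role.

Finally, the proof of Case 2 in [12] applies (4) at points supplied by the Brøndsted–Rockafellar property, without checking that they lie in $\operatorname{int}K$. Lemma 2 provides interior points by construction.
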